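# Cyclic ANSS methods and the departure from normality of positive definite linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A=H+S$ be split into its Hermitian and skew-Hermitian parts, with $I\le H\le\kappa I$ and $\|SH^{-1/2}\|\le q$. The classical bounds for methods based on this splitting give $O(\min\{\sqrt\kappa,q\})$ steps per digit of accuracy. We introduce a measure $\nu$ of the departure of $A$ from normality and prove that an explicit cycle of two-parameter (ANSS) steps, with exact inner solves and one averaging of iterates, needs only $O(\sqrt\nu+\ln\min\{\kappa,q\})$ steps per digit. For $4\le\nu\le\min\{\kappa,q^2\}$, this order is optimal in the worst case among all deterministic algorithms that use products and shifted solves with $H$ and $S$. We then consider centered convection–diffusion schemes on a uniform grid in a cube, with an enclosed incompressible Lipschitz flow and Péclet number $P\ge4$. There a cycle of three steps, without averaging, has contraction factor at most $1-1/(9\sqrt P)$, independently of the mesh size.

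**Keywords:** Non-Hermitian matrix; Departure from normality; Splitting iteration method; Cyclic parameters; Convection–diffusion equation.

## 1 Introduction

We consider the linear system

$$Ax=b, \tag{1}$$

where $A\in\mathbb C^{n\times n}$ has the Hermitian and skew-Hermitian parts

$$H=\tfrac12(A+A^*),\qquad S=\tfrac12(A-A^*),$$

and $H$ is positive definite. After dividing (1) by a lower bound for the eigenvalues of $H$, we have

$$I\le H\le\kappa I,\qquad \|SH^{-1/2}\|\le q \tag{2}$$

for some $\kappa\ge1$ and $1\le q\le\infty$. Here $\|\cdot\|$ is the Euclidean norm, and $q=\infty$ means that no bound on $S$ is assumed.

Bai, Golub and Ng [2] introduced the HSS iteration, which alternates between solves with $\alpha I+H$ and $\alpha I+S$. With $\alpha=\sqrt\kappa$, it needs $O(\sqrt\kappa)$ steps per digit. They later allowed any splitting $A=N+S'$ with $N$ normal and $S'$ skew-Hermitian [3]. Li, Huang and Liu [9] gave the two half-steps of HSS different parameters. Toutounian and Hezari [12] combined both ideas in the accelerated normal and skew-Hermitian splitting (ANSS) iteration

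$$\begin{cases}(\alpha I+N)x^{(k+\frac12)}=(\alpha I-S')x^{(k)}+b,\\ (\beta I+S')x^{(k+1)}=(\beta I-N)x^{(k+\frac12)}+b.\end{cases} \tag{3}$$

Greif and He [7] studied the case $N=H$, $\alpha=0$. The method of Concus, Golub and Widlund [6, 14], which uses $H$ as a preconditioner, needs $O(q)$ steps per digit; see [8] for a recent account.

For a convection–diffusion equation, $\sqrt\kappa$ grows like the inverse mesh size and $q$ grows like the Péclet number. One would like to know whether a choice of parameters can reduce the *order* of these counts. For commuting matrices, the parameter cycles of Peaceman and Rachford [11] do so, but their theory depends on commutativity [5]. The earlier work closest to ours is that of Widlund [13], who obtained fast convergence of such cycles for certain noncommuting self-adjoint elliptic difference operators. We also treat the lack of commutativity as a perturbation, but our commutator may be arbitrarily large, and we determine its cost up to a constant factor.

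Put

$$C=HS-SH=\tfrac12(A^*A-AA^*).$$

Every splitting in (3) satisfies $HS'-S'H=C$, since $N-H$ commutes with $H$. Thus $C$ is what prevents all of $A$ from being placed in the normal part. We measure it by a number $\nu\ge1$ such that

$$\|(\nu I+H)^{-1/2}\,C\,H^{-1/2}\|\le\nu. \tag{4}$$

Condition (4) holds for all sufficiently large $\nu$, and with $\nu=1$ if $A$ is normal. It follows from either of the simpler conditions

$$-\nu H\le C\le\nu H\qquad\text{or}\qquad\|C\|\le\nu^{3/2}. \tag{5}$$

We denote by $\mathcal A(\kappa,q,\nu)$ the set of matrices, of any order, that satisfy (2) and (4).

In this paper we prove that, for $4\le\nu\le\min\{\kappa,q^2\}$, the worst-case number of products and shifted solves per digit that the best deterministic algorithm needs on this class is of exact order

$$\sqrt\nu+\ln\min\{\kappa,q\}. \tag{6}$$

The upper bound holds for every $\nu\ge1$ and is attained by ANSS steps with $N=H$, explicit parameters and averaging. In particular, $O(1+\|A^*A-AA^*\|^{1/3}+\ln\kappa)$ steps per digit suffice, however large $S$ is. Without averaging, a cycle of three steps needs $O(\sqrt\nu+\sqrt q)$ steps per digit, independently of $\kappa$. For enclosed incompressible flows, this replaces the Péclet number by its square root.

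Section 2 defines the methods and proves their convergence. Section 3 proves the lower bound. Section 4 treats the convection–diffusion equation, and Section 5 concludes.

## 2 The Cyclic ANSS Method

Throughout this section $A\in\mathcal A(\kappa,q,\nu)$. We write $a$ for $aI$, $[X,Y]=XY-YX$, and $\|x\|_W=\langle Wx,x\rangle^{1/2}$ for Hermitian positive definite $W$.

We take $N=H$ in (3) and perform the skew-Hermitian solve first, an ordering also mentioned in [12]. Thus *step $j$* maps $x$ to $x^+$ by

$$\begin{cases}(\beta_j+S)\tilde x=(\beta_j-H)x+b,\\ (\alpha_j+H)x^+=(\alpha_j-S)\tilde x+b.\end{cases}$$

Choose $\tau\ge6\sqrt\nu$ and set

$$\alpha_1=\tau,\qquad\alpha_2=\tau^3,\qquad\alpha_j=4^{j-3}\tau^4\quad(j\ge3). \tag{7}$$

Let $m\ge3$ be the least index with $\alpha_m\ge\min\{\kappa,q^2\}$, and set

$$\beta_j=\alpha_j\quad(j<m),\qquad\beta_m=\max\{\alpha_m,\kappa\}. \tag{8}$$

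Note that $\beta_m>\alpha_m$ implies $\beta_m=\kappa$ and $\alpha_m\ge q^2$.

**The cyclic ANSS method:** Starting from any vector, repeat the steps $m,m-1,\dots,1$, in this order.

**The averaged cyclic ANSS method:** Let $\ell=\lceil2\tau\rceil$. Starting from any vector, repeat the following cycle. Apply the pair of steps $2,1$ a total of $\ell-1$ times. Take the mean of the $\ell-1$ results and the vector with which the cycle began. Apply the steps $m,m-1,\dots,3$ to this mean.

Step $j$ multiplies the error by

$$M_j=(\alpha_j+H)^{-1}(\alpha_j-S)(\beta_j+S)^{-1}(\beta_j-H).$$

With $G=M_1M_2$ and $Q=M_3\cdots M_m$, the iteration matrices of the two methods are

$$M=GQ,\qquad\overline M=Q\,\frac1\ell\sum_{k=0}^{\ell-1}G^k.$$

We measure errors in the norm $\|y\|_\tau=\|(\tau+H)y\|$.

We need some scalar functions of $\gamma\in[1,\kappa]$. When applied to a vector, they are evaluated at $H$. Let

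$$c_j(\gamma)=\frac{\alpha_j-\gamma}{\alpha_j+\gamma}\ \text{ if }\beta_j=\alpha_j,\qquad c_m(\gamma)=\Big(\frac{\alpha_m}{\alpha_m+\gamma}\Big)^{1/2}\ \text{ if }\beta_m>\alpha_m,$$

and put $B=c_3\cdots c_m$, $f_+=\tau+\gamma$ and $f_-=(\tau-\gamma)c_2$. Finally, let

$$g=f_+^2-f_-^2=4\tau\gamma+\frac{4\tau^3\gamma(\tau-\gamma)^2}{(\tau^3+\gamma)^2},\qquad D(y)=\langle g(H)y,y\rangle.$$

If $H$ and $S$ commuted, $G$ would decrease $\|y\|_\tau^2$ by exactly $D(y)$. With $\theta=4\tau/(1+\tau)^2$, we have

$$g\ge4\tau\gamma,\qquad B^2\le1,\qquad g\ge\theta f_+^2\ \text{ for }\gamma\le\tau^4,\qquad B^2\le\tfrac12\ \text{ for }\gamma\ge\tau^4. \tag{9}$$

Indeed, $g=f_+^2(1-c_1^2c_2^2)$, and one of $|c_1|,|c_2|$ is at most $(\tau-1)/(\tau+1)$ when $1\le\gamma\le\tau^4$. Also, $c_j^2\le9/25$ on $[\alpha_j,4\alpha_j]$ for $3\le j<m$, and $c_m^2\le1/2$ when $\alpha_m\le\gamma\le\kappa$.

Put $\lambda=\tau^3/300$. Since $\nu+H\le2\nu H$ and $\sqrt2\,\nu^{3/2}\le2\lambda$, condition (4) gives

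$$|\langle Cx,y\rangle|\le\nu\|x\|_H\|y\|_{\nu+H}\le2\lambda\|x\|_H\|y\|_H. \tag{10}$$

For $R=(a+H)^{-1}$ with $a\ge\nu$, we have $\|R(\nu+H)^{1/2}\|\le a^{-1/2}$, and hence

$$[R,S]=-RCR,\qquad\|RCx\|\le\nu a^{-1/2}\|x\|_H. \tag{11}$$

The convergence proofs rest on three lemmas. The first shows that $S$ is nearly skew-Hermitian in several weighted inner products.

**Lemma 2.1.** *Let $W=H$, or let $W=(s+H)(a+H)^{-2}$ with $0\le s\le a$. Then, for every $\beta>\lambda$ and every $z$,*

$$\|z\|_W\le\frac{\|(\beta+S)z\|_W}{\beta-\lambda},\qquad\|(\beta-S)z\|_W\le\frac{\beta+\lambda}{\beta-\lambda}\|(\beta+S)z\|_W.$$

*Proof.* We have $2\operatorname{Re}\langle WSz,z\rangle=\langle[W,S]z,z\rangle$, and we claim that

$$|\operatorname{Re}\langle WSz,z\rangle|\le\lambda\|z\|_W^2. \tag{12}$$

For $W=H$ this follows from (10). Otherwise $W=R-(a-s)R^2$ with $R=(a+H)^{-1}$, so

$$[W,S]=\tfrac12(J\,RCR+RCR\,J),\qquad J=2(a-s)R-I.$$

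The matrix $J$ is a Hermitian contraction that commutes with $H$. By (10),

$$|\langle[W,S]z,z\rangle|\le|\langle CRz,JRz\rangle|\le2\lambda\|Rz\|_H^2\le2\lambda\|z\|_W^2,$$

which proves (12).

Now $\operatorname{Re}\langle W(\beta+S)z,z\rangle\ge(\beta-\lambda)\|z\|_W^2$, and the Cauchy–Schwarz inequality gives the first assertion. The second follows from the first and from

$$\|(\beta-S)z\|_W^2\le\|(\beta+S)z\|_W^2+4\beta\lambda\|z\|_W^2.\qquad\square$$

The next lemma is the main estimate. It bounds the effect of the commutator by the decrease $D(y)$ itself, which may be much smaller than $\|y\|_\tau^2$.

**Lemma 2.2.** *For every $y$,*

$$\|Gy\|_\tau^2\le\|y\|_\tau^2-\tfrac12D(y)=\tfrac12\big(\|f_+y\|^2+\|f_-y\|^2\big).$$

*Proof.* Write $a=\tau^3$, $D=D(y)$, and

$$R=(a+H)^{-1},\quad t=(\tau-H)R,\quad W=(\tau^2+H)R^2,\quad z=(a+S)^{-1}(a-H)y.$$

Since $(\tau-S)(\tau+S)^{-1}$ is unitary, $\|Gy\|_\tau=\|t(a-S)z\|$. Moreover,

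$$t(a+S)z=f_-y,\qquad[t,S]=-(a+\tau)RCR.$$

Using $\operatorname{Re}\langle Stz,tz\rangle=0$, then (10) and $\nu\le\tau^2$, we obtain

$$\begin{aligned}\|Gy\|_\tau^2-\|f_-y\|^2&=-4a\operatorname{Re}\langle[t,S]z,tz\rangle\\&=4a(a+\tau)\operatorname{Re}\langle CRz,Rtz\rangle\\&\le4a(a+\tau)\,\nu\,\|Rz\|_H\|tz\|_W.\end{aligned} \tag{13}$$

Lemma 2.1 with $s=0$, together with (9), gives

$$\|Rz\|_H\le\frac{\|y\|_H}{a-\lambda}\le\frac{(D/\tau)^{1/2}}{2(a-\lambda)}. \tag{14}$$

Since $(a+S)tz=f_-y-[t,S]z$, Lemma 2.1 with $s=\tau^2$ gives

$$(a-\lambda)\|tz\|_W\le\|f_-y\|_W+\|[t,S]z\|_W. \tag{15}$$

To estimate the first term on the right, we use

$$\frac{(\tau^2+\gamma)(\tau-\gamma)^2}{(a+\gamma)^2}\le\frac{g(\gamma)}{2a}. \tag{16}$$

For $\gamma\ge\tau^2$, this follows from $\tau^2+\gamma\le2\gamma$. For $1\le\gamma\le\tau^2$, we have $(\tau-\gamma)^2\le\tau^2\gamma$. Hence $\tau^2(\tau-\gamma)^2/(a+\gamma)^2\le\tau\gamma/a$, and the left side of (16) is at most $g/(4a)$. As $|c_2|\le1$, it follows that $\|f_-y\|_W^2\le D/(2a)$.

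For the second term, $\|W\|\le1/a$, (11), (14) and $\nu\le\tau^2/36$ give

$$\|[t,S]z\|_W\le\frac{a+\tau}{a}\,\nu\|Rz\|_H\le\tfrac14(D/a)^{1/2}.$$

Thus the right side of (15) is at most $(D/a)^{1/2}$. Since $\sqrt{a\tau}=\tau^2$, substitution in (13) yields

$$\|Gy\|_\tau^2-\|f_-y\|^2\le\frac{2a(a+\tau)}{(a-\lambda)^2}\,\frac{\nu}{\tau^2}\,D\le\frac3{36}D\le\frac12D.$$

The lemma follows because $\|f_-y\|^2=\|y\|_\tau^2-D$. □

The third lemma shows that the remaining steps behave almost as they would for commuting matrices, with an error independent of $m$.

**Lemma 2.3.** *For every $y$ and either sign,*

$$\|f_\pm Qy\|\le\|f_\pm By\|+\tfrac37\|y\|_H.$$

*Proof.* Fix the sign. Put $R_j=(\alpha_j+H)^{-1}$, $F_3=f_\pm$, and $F_{j+1}=F_jc_j$ for $3\le j\le m$. Define

$$p_1=I,\qquad p_2=(\tau\pm H)R_2,\qquad p_j=F_j(H)R_j\quad(3\le j\le m).$$

Then $p_j=p_{j-1}t_j$ for $2\le j\le m$, where $t_j$ is one of the two matrices $(\alpha_{j-1}\pm H)R_j$. All $t_j$ and $p_j$ are contractions. Since $\alpha_j\ge4\alpha_{j-1}$, (11) gives

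$$\|[t_j,S]z\|\le\tfrac54\nu\sqrt{\alpha_j}\,\|R_jz\|_H.$$

We also have

$$[p_j,S]=[p_{j-1},S]t_j+p_{j-1}[t_j,S],\qquad\|R_{j-1}t_jz\|_H\le\|R_jz\|_H.$$

Induction on $j$ therefore shows that

$$\|[p_j,S]z\|\le\tfrac52\nu\sqrt{\alpha_j}\,\|R_jz\|_H. \tag{17}$$

Now fix $j\ge3$ and a vector $x$. Write $\epsilon_j=\lambda/\alpha_j$ and

$$V=(\alpha_j-S)(\beta_j+S)^{-1},\qquad w=(\beta_j-H)x,\qquad z=(\beta_j+S)^{-1}w.$$

We claim that

$$\|R_jz\|_H\le\frac{\|x\|_H}{\alpha_j-\lambda},\qquad\|Vp_jw\|\le\|F_{j+1}x\|,\qquad\|M_jx\|_H\le\chi_j\frac{1+\epsilon_j}{1-\epsilon_j}\|x\|_H, \tag{18}$$

where $\chi_j=1$ if $\beta_j=\alpha_j$, and $\chi_j=3/2$ otherwise.

If $\beta_j=\alpha_j$, the first and third inequalities follow from Lemma 2.1 with $W=HR_j^2$. The second is an equality, because $V$ is unitary.

Otherwise $j=m$ and $\beta_m=\kappa>\alpha_m\ge q^2$. Lemma 2.1 with $W=H$ gives

$$\|z\|_H\le\frac{\kappa}{\kappa-\lambda}\|x\|_H\le\frac{\|x\|_H}{1-\epsilon_m},$$

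and the first inequality follows from $\|R_m\|\le1/\alpha_m$. For every $u$,

$$\|Vu\|^2\le\kappa^{-2}\big(\alpha_m^2\|u\|^2+\|Su\|^2\big)\le\kappa^{-2}\alpha_m\langle(\alpha_m+H)u,u\rangle.$$

Taking $u=p_mw$ and using $\|\kappa-H\|\le\kappa$ gives the second inequality. The third follows from

$$\|M_mx\|_H\le\|\alpha_mR_mz\|_H+\|H^{1/2}R_m\|\,\|Sz\|\le\Big(1+\frac{q}{2\sqrt{\alpha_m}}\Big)\|z\|_H.$$

This proves (18).

Next, $F_jM_jx=p_jVw$, and

$$[p_j,V]w=-(\alpha_j+\beta_j)(\beta_j+S)^{-1}[p_j,S]z.$$

The norm of this vector is at most $2\|[p_j,S]z\|$. Since $\epsilon_j\le4^{3-j}/1800$, (17) and (18) imply

$$\|F_jM_jx\|\le\|F_{j+1}x\|+5.01\,\nu\alpha_j^{-1/2}\|x\|_H. \tag{19}$$

Apply (19) to $x=M_{j+1}\cdots M_my$ for $j=3,\dots,m$. By (18), each of these vectors has $H$-norm at most

$$\tfrac32\exp\Big(3\sum_{i\ge3}\epsilon_i\Big)\|y\|_H\le1.51\|y\|_H.$$

Since $\sum_{j\ge3}\alpha_j^{-1/2}\le2/\tau^2$, the error terms add up to at most

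$$\frac{5.01\cdot1.51\cdot2}{36}\|y\|_H\le\frac37\|y\|_H.$$

As $F_{m+1}=f_\pm B$, the proof is complete. □

We can now state the convergence theorems.

**Theorem 2.1.** *Let $A\in\mathcal A(\kappa,q,\nu)$ and $\tau\ge6\sqrt\nu$. The iteration matrix of the cyclic ANSS method satisfies*

$$\|M\|_\tau\le1-\frac1{3\tau}.$$

*If also $\tau\ge\sqrt q$, the cycle consists of three steps, whatever the value of $\kappa$.*

*Proof.* Let $y\ne0$, and put

$$\delta=f_+^2-\tfrac12B^2(f_+^2+f_-^2),\qquad\Delta=\langle\delta(H)y,y\rangle.$$

Lemma 2.2 applied to $Qy$, Lemma 2.3 and the triangle inequality in $\mathbb R^2$ give

$$\|My\|_\tau\le\big(\|y\|_\tau^2-\Delta\big)^{1/2}+\tfrac37\|y\|_H.$$

We have $\delta\ge g/2$ and $\delta\ge(1-B^2)f_+^2$. By (9), it follows that $\delta\ge2\tau\gamma$ and $\delta\ge\theta f_+^2/2$ on all of $[1,\kappa]$. Therefore

$$\|y\|_H\|y\|_\tau\le\frac{1+\tau}{2\tau}\Delta\le\frac7{12}\Delta,$$

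and

$$\|My\|_\tau\le\|y\|_\tau-\frac{\Delta}{2\|y\|_\tau}+\frac{\Delta}{4\|y\|_\tau}\le\Big(1-\frac\theta8\Big)\|y\|_\tau.$$

For $\tau\ge6$ we have $\theta/8\ge1/(3\tau)$. Finally, $\tau\ge\sqrt q$ gives $\alpha_3\ge q^2$, so $m=3$. □

**Theorem 2.2.** *Let $A\in\mathcal A(\kappa,q,\nu)$ and $\tau=6\sqrt\nu$. One cycle of the averaged cyclic ANSS method has at most*

$$24\sqrt\nu+1+\log_4\min\{\kappa,q^2\}$$

*steps, and its iteration matrix satisfies $\|\overline M\|_\tau\le6/7$.*

*Proof.* The cycle has $2(\ell-1)+m-2$ steps, and $m-3\le\log_4\min\{\kappa,q^2\}$. This gives the count.

Let $\|y\|_\tau=1$ and $\bar y=\ell^{-1}\sum_{k<\ell}G^ky$. Lemma 2.2 shows that $\|G^ky\|_\tau\le1$ and $\sum_{k<\ell}D(G^ky)\le2$. By convexity and (9),

$$\|\bar y\|_\tau\le1,\qquad D(\bar y)\le\frac2\ell\le\frac1\tau,\qquad\|\bar y\|_H\le\frac1{2\tau}.$$

Also by (9), $f_+^2B^2\le f_+^2/2+g/(2\theta)$. Lemma 2.3 now gives

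$$\|Q\bar y\|_\tau\le\Big(\frac12+\frac{(1+\tau)^2}{8\tau^2}\Big)^{1/2}+\frac3{14\tau}\le\Big(\frac{193}{288}\Big)^{1/2}+\frac1{28}<\frac67.\qquad\square$$

These theorems also bound the usual norms. A reduction of $\|e\|_\tau$ by a factor $\varepsilon$ gives a reduction factor of at most $\kappa\varepsilon$ for $\|e\|$. If $q<\infty$, then $\|e\|_H\le\min\{\|Ae\|,\|He\|\}$ shows that $\|Ae\|$ and $\|He\|$ differ by a factor of at most $1+q$. The reduction factor for the Euclidean residual is therefore at most $(1+\tau)(1+q)^2\varepsilon$, which does not involve $\kappa$.

The second parameter is what makes the three-step cycle independent of $\kappa$. If $S=0$ and every $\beta_j=\alpha_j$, the error factor is $\prod_j(\alpha_j-\gamma)/(\alpha_j+\gamma)$, whose modulus tends to one as $\gamma\to\infty$.

## 3 Optimality of the Method

By a *splitting algorithm* we mean a deterministic algorithm that knows $n,b,\kappa,q,\nu$ and has access to $A$ only through the following operation. It chooses $X\in\{H,S\}$ and a vector $v$, and receives either $Xv$ or $(\zeta+X)^{-1}v$, for a complex number $\zeta$ of its choice. If $\zeta+X$ is singular, it is told only that. All choices and the output may depend arbitrarily on earlier replies.

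This model includes variable and complex parameters, relaxation, Krylov acceleration, and the splittings $N=H+icI$ tested in [12]. One ANSS step costs four operations. Define

$$E_k=\inf\ \sup_{A\in\mathcal A(\kappa,q,\nu),\ b\ne0}\frac{\|x_{\rm out}-A^{-1}b\|}{\|A^{-1}b\|},$$

where the infimum is over splitting algorithms that use at most $k$ operations.

The first lemma adapts the adversary argument of Nemirovsky [10].

**Lemma 3.1.** *Let $A_0=H_0+S_0\in\mathcal A(\kappa,q,\nu)$ and $A_0x_0=b_0\ne0$. Consider all chains of subspaces in which $\mathcal K_0=\operatorname{span}\{b_0\}$ and $\mathcal K_i$ is obtained by adjoining the result of one operation with $H_0$ or $S_0$ on a vector of $\mathcal K_{i-1}$. Then*

$$E_k\ge\inf_{\text{chains}}\frac{\operatorname{dist}(x_0,\mathcal K_k)}{\|x_0\|}.$$

*Proof.* Let $A_0$ have order $r$, and put $n=r+k+1$, $\hat H=H_0\oplus I_{k+1}$ and $\hat S=S_0\oplus0$. Give the algorithm any $b\in\mathbb C^n$ with $\|b\|=\|b_0\|$. We construct an isometry $U$ on a growing subspace $Z\subset\mathbb C^n$, starting with $Ub=b_0\oplus0$. After $i$ operations, its range will be the sum of $\mathcal K_i$ and the span of at most $i$ of the added coordinate vectors.

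When the algorithm presents $v\notin Z$, map the normalized component of $v$ orthogonal to $Z$ to an unused added coordinate vector. In all cases we then have $Uv=v_0\oplus u$ with $v_0\in\mathcal K_{i-1}$.

Perform the requested operation on $Uv$ with $\hat H$ or $\hat S$. If the shift is singular, report this and put $\mathcal K_i=\mathcal K_{i-1}$. Otherwise the second component of the result is a multiple of $u$, and the first component defines $\mathcal K_i$. If $\mathcal K_i\ne\mathcal K_{i-1}$, extend $U$ by mapping a unit vector orthogonal to its current domain onto a unit vector of $\mathcal K_i\ominus\mathcal K_{i-1}$. Reply with the preimage of the result under $U$.

Treat the output as one more presented vector, and extend $U$ to a unitary matrix. Then $U^*(\hat H+\hat S)U$ belongs to $\mathcal A(\kappa,q,\nu)$ and is consistent with every reply. The solution is $U^*(x_0\oplus0)$, while the first component of $Ux_{\rm out}$ lies in $\mathcal K_k$. □

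The next example uses two interlaced block diagonal matrices, a device known from lower bounds in convex optimization [1, 15].

**Lemma 3.2.** *If $4\le\nu\le\min\{\kappa,q^2\}$, then $E_k\ge2^{-1/2}\exp\big(-4(k+1)/\sqrt\nu\big)$.*

*Proof.* Put $\sigma=\sqrt\nu$ and $\rho=(\sigma-1)/(\sigma+1)$. Define matrices of order $2k+3$ by

$$H_0=\operatorname{diag}(Y,\dots,Y,\sigma),\qquad S_0=\operatorname{diag}(0,J,\dots,J),$$

where

$$Y=\frac12\begin{pmatrix}\nu+1&1-\nu\\1-\nu&\nu+1\end{pmatrix},\qquad J=\begin{pmatrix}0&\sigma\\-\sigma&0\end{pmatrix}.$$

The eigenvalues of $H_0$ are $1,\sigma,\nu$, and $\|S_0\|=\sigma\le q$. Subtracting $(\nu+1)/2$ from $H_0$ shows that $\|[H_0,S_0]\|\le(\nu-1)\sigma\le\nu^{3/2}$. Hence $A_0\in\mathcal A(\kappa,q,\nu)$.

Let $x_0=(1,\rho,\rho,\rho^2,\rho^2,\dots,\rho^{k+1},\rho^{k+1})^T$. The identities $(\sigma+1)^2\rho=\nu-1$ and $(\nu-1)\rho=(\sigma-1)^2$ give $A_0x_0=\sigma e_1$.

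The matrices $H_0$, $S_0$ and their shifted inverses are tridiagonal. With $b_0=\sigma e_1$, we therefore have $\mathcal K_k\subset\operatorname{span}\{e_1,\dots,e_{k+1}\}$. The entries $\xi_j$ of $x_0$ satisfy $\rho\xi_j\le\xi_{j+1}\le\xi_j$, so

$$\operatorname{dist}(x_0,\mathcal K_k)^2\ge\sum_{j=k+2}^{2k+3}\xi_j^2\ge\rho^{2k+2}\sum_{j=1}^{k+2}\xi_j^2\ge\tfrac12\rho^{2k+2}\|x_0\|^2.$$

Finally, $\ln(1/\rho)\le2/(\sigma-1)\le4/\sigma$, and Lemma 3.1 applies. □

The logarithm in (6) is needed even for normal matrices. The proof uses the familiar connection between shifted solves and low-rank approximation of Cauchy matrices; see [4].

**Lemma 3.3.** *If $L=\min\{\kappa,q\}>1$, then $E_k\ge2^{-1/2}\exp\big(-3\pi^2(k+1)/\ln L\big)$.*

*Proof.* Put $r=2k+2$, $\eta=(\ln L)/r$ and $\Lambda=\operatorname{diag}(e^{\eta},\dots,e^{r\eta})$. On $r\times r$ matrices with the Frobenius inner product, define

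$$H_0Z=\Lambda Z,\qquad S_0Z=iZ\Lambda.$$

These operators commute and satisfy (2). Take $b_0=uu^T$ with $u_j=e^{j\eta/2}$.

We first show that every element of $\mathcal K_k$ has rank at most $k+1$. Suppose that all columns obtained so far lie in a subspace $\mathcal V$ with $\dim(\mathcal V+\Lambda\mathcal V)\le\dim\mathcal V+1$. Initially this holds with $\mathcal V=\operatorname{span}\{u\}$. Operations with $S_0$ act from the right and need no enlargement of $\mathcal V$. For a product or a solve with $H_0$, take respectively

$$\mathcal V'=\mathcal V+\Lambda\mathcal V\qquad\text{or}\qquad\mathcal V'=(\zeta+\Lambda)^{-1}(\mathcal V+\Lambda\mathcal V).$$

In both cases $\mathcal V'$ contains $\mathcal V$ and the new columns, and $\dim\mathcal V'\le\dim\mathcal V+1$. We again have $\dim(\mathcal V'+\Lambda\mathcal V')\le\dim\mathcal V'+1$. In the first case this follows from $\Lambda\mathcal V\subset\mathcal V'$, and in the second from $\mathcal V'+\Lambda\mathcal V'=\mathcal V'+\Lambda\mathcal V$. The rank bound follows by induction.

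The solution $Z_0$ has entries $u_ju_l/(e^{j\eta}+ie^{l\eta})$. We use the Fourier integral

$$\int_{\mathbb R}e^{iw\xi}\operatorname{sech}(\pi\xi)\,d\xi=\operatorname{sech}(w/2),\qquad|\operatorname{Im}w|<\pi,$$

with $w=(j-l)\eta-i\pi/2$. It gives

$$e^{i\pi/4}(Z_0)_{jl}=\int_{\mathbb R}e^{i(j-l)\eta\xi}\varphi(\xi)\,d\xi=\int_0^{2\pi}e^{i(j-l)t}\psi(t)\,dt,$$

where

$$\varphi(\xi)=\frac{e^{\pi\xi/2}}{2\cosh\pi\xi},\qquad\psi(t)=\frac1\eta\sum_{p\in\mathbb Z}\varphi\Big(\frac{t+2\pi p}{\eta}\Big).$$

Thus $e^{i\pi/4}Z_0$ is a Hermitian Toeplitz matrix with eigenvalues in $[2\pi\min\psi,\,2\pi\max\psi]$. Since $|(\ln\varphi)'|\le3\pi/2$ and $\psi$ has period $2\pi$,

$$\frac{\min\psi}{\max\psi}\ge e^{-3\pi^2/(2\eta)}=e^{-3\pi^2(k+1)/\ln L}.$$

By the Eckart–Young theorem, the squared distance from $Z_0$ to the matrices of rank at most $r/2$ is the sum of its $r/2$ smallest squared singular values. This is at least $\frac12(\min\psi/\max\psi)^2\|Z_0\|_F^2$, and Lemma 3.1 applies. □

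**Theorem 3.1.** *Let $4\le\nu\le\min\{\kappa,q^2\}$ and $\Phi=\sqrt\nu+\ln\min\{\kappa,q\}$. Then, for all $k\ge0$,*

$$\frac1{\sqrt2}\exp\Big(-\frac{34(k+1)}{\Phi}\Big)\le E_k\le\kappa\Big(\frac67\Big)^{\lfloor k/(100\Phi)\rfloor}.$$

*Consequently, for all sufficiently small $\varepsilon$, the least number of operations that guarantees relative error $\varepsilon$ lies between two absolute constant multiples of $\Phi\ln(1/\varepsilon)$. The averaged cyclic ANSS method attains this order.*

*Proof.* The lower bound follows from Lemmas 3.2 and 3.3, because

$$\min\Big\{\frac4{\sqrt\nu},\frac{3\pi^2}{\ln L}\Big\}\le\frac{4+3\pi^2}{\Phi}\le\frac{34}{\Phi}.$$

For the upper bound, start the method of Theorem 2.2 from zero. Each cycle has at most $25\Phi$ steps, and hence at most $100\Phi$ operations. □

Both examples satisfy $\|C\|\le\nu^{3/2}$, so the exponent $1/3$ of $\|A^*A-AA^*\|$ stated in Section 1 cannot be lowered.

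The restriction $\nu\le\min\{\kappa,q^2\}$ is the natural one. If $\nu\ge\min\{\kappa,q^2\}\ge4$, the class contains the one with $\nu=\min\{\kappa,q^2\}$. Lemma 3.2 then shows that the classical order $\min\{\sqrt\kappa,q\}$ is optimal.

## 4 Convection–Diffusion Example

We consider

$$-\Delta u+P\,v\cdot\nabla u=f\quad\text{in }(0,1)^d,$$

with $u=0$ on the boundary. The flow is incompressible and enclosed, that is, $\operatorname{div}v=0$ and the normal component of $v$ vanishes on the boundary. We assume that $v$ is Lipschitz and choose the Péclet number $P$ so that $|v|$ and its Lipschitz constant are at most one. Closed streamlines and stagnation points are allowed.

Take a uniform grid of step $h$, where $1/h\ge2$ is an integer. Let $w_k(x)$ be the mean of $v_k$ over the common face of the cubes of side $h$ centered at $x$ and $x+he_k$. The centered finite volume scheme has the matrix $A_h=H_h+S[w]$, where $H_h$ is the standard $(2d+1)$-point approximation of $-\Delta$ and

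$$(S[w]u)(x)=\frac P{2h}\sum_{k=1}^d\big(w_k(x)u(x+he_k)-w_k(x-he_k)u(x-he_k)\big).$$

The matrix $S[w]$ is skew-symmetric.

**Theorem 4.1.** *Under these assumptions, let $P\ge4$ and $A=A_h/(8d)$. Apply to $A$ the three steps with parameters $(\alpha,\beta)$ equal to*

$$\big(81P^2,\ \max\{81P^2,\tfrac1{2h^2}\}\big),\qquad\big(27P^{3/2},\,27P^{3/2}\big),\qquad\big(3\sqrt P,\,3\sqrt P\big),$$

*in this order. For every $h$ and $d$, this cycle has contraction factor at most*

$$1-\frac1{9\sqrt P}$$

*in the norm $\|\cdot\|_\tau$, where $\tau=3\sqrt P$.*

*Proof.* Extend $v$ to the torus $(\mathbb R/2\mathbb Z)^d$, making $v_k$ odd in $x_k$ and even in the other variables. Because the normal component vanishes on the boundary, the extension is Lipschitz with the same constant and is divergence-free. Extend grid functions oddly in each variable. The periodic versions of $H_h$ and $S[w]$ commute with the coordinate reflections, and on odd functions they reduce to the Dirichlet matrices. It therefore suffices to prove (20) and (21) below on the torus.

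Let $T_k$ be the shift by $he_k$, and put $\partial_k=(T_k-I)/h$, so that $H_h=\sum_k\partial_k^*\partial_k$. The divergence theorem gives

$$\sum_k\big(w_k(x)-w_k(x-he_k)\big)=0.$$

For any grid field $w$ with this property,

$$S[w]u=\frac P2\sum_k(I+T_k^{-1})(w_k\,\partial_ku).$$

If in addition all $|w_k|\le1$, it follows that

$$\|S[w]u\|\le P\sum_k\|\partial_ku\|\le P\sqrt d\,\|H_h^{1/2}u\|. \tag{20}$$

Each field $\partial_lw$ has the same two properties, by the Lipschitz bound. Moreover, $[\partial_l,S[w]]=S[\partial_lw]T_l$. Using the skew-symmetry of $S[w]$ and then (20), we obtain

$$\begin{aligned}\big|\langle[H_h,S[w]]u,u\rangle\big|&=2\Big|\sum_l\operatorname{Re}\langle S[\partial_lw]T_lu,\partial_lu\rangle\Big|\\&\le2P\sqrt d\,\|H_h^{1/2}u\|\sum_l\|\partial_lu\|\\&\le2dP\,\langle H_hu,u\rangle.\end{aligned} \tag{21}$$

The Dirichlet eigenvalues of $H_h$ lie between $4dh^{-2}\sin^2(\pi h/2)\ge8d$ and $4dh^{-2}$. After division by $8d$, relations (20), (21) and (5) show that

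$$A\in\mathcal A\Big(\frac1{2h^2},\,P,\,\frac P4\Big).$$

With $\nu=P/4$ and $q=P$, we have $\tau=3\sqrt P=6\sqrt\nu\ge\sqrt q$. Hence $m=3$, the parameters (7) and (8) are those stated, and Theorem 2.1 applies. □

Thus $3\lceil9\sqrt P\ln(1/\varepsilon)\rceil$ steps reduce the error by the factor $\varepsilon$ in this norm on every such mesh. By the remarks after Theorem 2.2, $O(\sqrt P\ln(P/\varepsilon))$ steps do the same for the Euclidean residual. The corresponding bounds per digit are $O(1/h)$ for HSS and $O(P)$ for the Concus–Golub–Widlund method.

## 5 Conclusion

We have determined the worst-case cost of solving positive definite systems deterministically by products and shifted solves with $H$ and $S$. For $4\le\nu\le\min\{\kappa,q^2\}$, it is of order $\sqrt\nu+\ln\min\{\kappa,q\}$ per digit, and an averaged cycle of ANSS steps attains this order. Once the departure from normality is fixed, the condition number enters only through a logarithm. For the enclosed flows of Section 4, three steps per cycle give a mesh-independent count of order $\sqrt P$ per digit.

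The results count outer steps with exact inner solves, and the constants have not been optimized. The lower bound concerns the whole class $\mathcal A(\kappa,q,\nu)$; we do not claim that $\sqrt P$ is optimal for a particular flow. Theorem 4.1 does not cover inflow and outflow boundaries, such as those in the test problem of [12], where the commutator contains additional boundary terms.

## References

1. Arjevani, Y. and Shamir, O., *Communication complexity of distributed convex learning and optimization*, Adv. Neural Inf. Process. Syst., **28** (2015).
2. Bai, Z-Z., Golub, G.H. and Ng, M.K., *Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems*, SIAM J. Matrix Anal. Appl., **24** (2003) 603-626.
3. Bai, Z-Z., Golub, G.H. and Ng, M.K., *On successive-overrelaxation acceleration of the Hermitian and skew-Hermitian splitting iterations*, Numer. Linear Algebra Appl., **14** (2007) 319-335.
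4. Beckermann, B. and Townsend, A., *On the singular values of matrices with displacement structure*, SIAM J. Matrix Anal. Appl., **38** (2017) 1227-1248.
5. Birkhoff, G. and Varga, R.S., *Implicit alternating direction methods*, Trans. Amer. Math. Soc., **92** (1959) 13-24.
6. Concus, P. and Golub, G.H., *A generalized conjugate gradient method for nonsymmetric systems of linear equations*, Lecture Notes in Econom. and Math. Systems, **134**, Springer (1976) 56-65.
7. Greif, C. and He, Y., *HSS(0): an improved Hermitian/skew-Hermitian splitting iteration*, arXiv:2109.13327 (2021).
8. Güdücü, C., Liesen, J., Mehrmann, V. and Szyld, D.B., *On non-Hermitian positive (semi)definite linear algebraic systems arising from dissipative Hamiltonian DAEs*, SIAM J. Sci. Comput., **44** (2022) A2871-A2894.
9. Li, L., Huang, T-Z. and Liu, X-P., *Asymmetric Hermitian and skew-Hermitian splitting methods for positive definite linear systems*, Comput. Math. Appl., **54** (2007) 147-159.
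10. Nemirovsky, A.S., *Information-based complexity of linear operator equations*, J. Complexity, **8** (1992) 153-175.
11. Peaceman, D.W. and Rachford, H.H., *The numerical solution of parabolic and elliptic differential equations*, J. Soc. Indust. Appl. Math., **3** (1955) 28-41.
12. Toutounian, F. and Hezari, D., *Accelerated normal and skew-Hermitian splitting methods for positive definite linear systems*, Iranian J. Numer. Anal. Optim., **3** (2013) 31-44.
13. Widlund, O.B., *On the rate of convergence of an alternating direction implicit method in a noncommutative case*, Math. Comp., **20** (1966) 500-515.
14. Widlund, O.B., *A Lanczos method for a class of nonsymmetric systems of linear equations*, SIAM J. Numer. Anal., **15** (1978) 801-812.
15. Woodworth, B. and Srebro, N., *Tight complexity bounds for optimizing composite objectives*, Adv. Neural Inf. Process. Syst., **29** (2016).
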